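# Generalization Bounds for Transfer Learning under Model Shift with an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Under model shift, the target regression function is a smooth location-scale transformation $wf^s+b$ of the source regression function $f^s$. For $m$ source labels and $n$ target labels, Wang & Schneider (2015) gave a generalization bound whose best order is $n^{-1/4}$. Later work obtained minimax rates by assuming that $f^s$ is regular enough to be learned. We show that this assumption is unnecessary. For an arbitrary bounded source, with $w$ and $b$ both unknown, a closed-form kernel algorithm satisfies an oracle inequality in which the source labels pay for the hypothesis space and the target labels pay only for the transformation. Without spectral assumptions it improves $n^{-1/4}$ to $n^{-1/2}$. For Sobolev kernels its excess risk is $O(m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)})$. We then obtain the same division of cost for every hypothesis class, using one source predictor trained before any target data arrive. Finally, we give matching lower bounds and show that no non-affine link between the regression functions admits such a guarantee.

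## 1 INTRODUCTION

In transfer learning one has many labels from a source domain and few from a related target domain. Under **model shift** the conditional distribution of the label differs between the two. Wang et al. (2014) proposed to correct the source labels by a smooth map $y\mapsto w(x)y+b(x)$. The main theorem of Wang & Schneider (2015), in its refined form (their Theorem 2 and Eq. 9), bounds the gap between training error and target risk by

$$O\big(\epsilon+\lambda_R^{1/2}+(n\lambda_R)^{-1/2}+\lambda^{-1}(m+n)^{-1/2}\big).\tag{1}$$

Here $\epsilon$ is a matching error, $\lambda_R$ regularizes the transformation, and $\lambda$ regularizes the hypothesis. No tuning makes Eq. 1 smaller than order $n^{-1/4}$.

The faster rates proved since then come from estimating $f^s$ and then estimating the transformation. They contain the error of the first step, so they need not tend to zero when $f^s$ lies outside the model. Ordinary supervised learning has no such restriction: one can compete with the best member of a class whatever the regression function is. It is not evident that transfer learning can do the same, because even the transformation may be impossible to learn. If $f^s$ takes independent random signs on very small cells, the samples cannot distinguish $w=1$ from $w=-1$.

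In this paper we show that the optimal rates hold for arbitrary sources.

- **Kernels (Theorem 2).** A modified matching algorithm replaces Eq. 1 by $O(\epsilon^2+\lambda_R+(n\lambda_R)^{-1}+(m\lambda)^{-1})$. The bound also controls the excess risk, where it improves further with eigenvalue decay.
- **Every hypothesis class (Theorem 3).** Suppose a class can be learned with excess risk $\rho(N)$ from $N$ ordinary examples, and $w,b$ are $\beta$-Hölder on $[0,1]^d$. For $m\ge n$, we construct a function $p$ from the source data alone such that a predictor $\hat wp+\hat b$, fitted on the target, has excess risk at most
$$\rho(\lfloor m/3\rfloor)+O\big(n^{-2\beta/(2\beta+d)}\big).$$
- **Limits (Theorems 4 and 5).** Both terms are needed. If the regression functions are instead related by a known non-affine link, no amount of source data improves the worst-case rate.

## 2 RELATED WORK

Wang et al. (2016) and Du et al. (2017) proved excess risk bounds for a smooth source and a smoother transformation. Du et al. allow a general link with one unknown function, and their scale model needs $f^s$ bounded away from zero. The closest rate results are those of Lin & Reimherr (2024, 2025). For a source of Sobolev order $\alpha$ and a shift of order $\beta$, they establish the minimax rate $m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}$ and attain it adaptively up to logarithms. Cai & Pu (2024) study nearly polynomial offsets, and Halconruy et al. (2026) study localized transformations. Shabanzadeh et al. (2026) find a source estimator that is optimal across targets in a well-specified linear model. All of these restrict the source. Kuzborskij & Orabona (2017) and Minami et al. (2023) take source predictors as given and measure performance relative to them. To our knowledge, optimal rates for an arbitrary source have not been obtained before.

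Our first algorithm has the form of a two-sample instrumental variable estimator (Angrist & Krueger (1992)), with the input as instrument. Kernel versions were analyzed by Singh et al. (2019) and Dikkala et al. (2020). They assume that the instrument class represents the first-stage conditional expectations, or pay for its failure to do so. Our bound has neither the assumption nor that term.

Our second algorithm builds on several known ideas. Mansour et al. (2021) train one model per point of a net and select among them with target labels. Lemma 1 is a black-box form of the star and midpoint arguments of Audibert (2007), Liang et al. (2015) and Mendelson (2019). It makes label bias a second-order effect, as in Foster & Syrgkanis (2023). Lemma 2 is an instance of defensive forecasting with expert evaluators (Chernov & Vovk (2009)).

The goal of training one predictor for many later tasks comes from omniprediction (Gopalan et al. (2022)). See Kim et al. (2022) and Wu et al. (2024) for related guarantees under distribution shift, and Liu et al. (2026) and Sun et al. (2026) for fast rates in omniprediction and multi-group learning. Theorem 5 hides information on a fine partition, in the manner of Robins & Ritov (1997) and Ben-David & Urner (2012). Minami et al. (2023) also single out affine maps, through a consistency requirement on a particular procedure.

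## 3 TRANSFER LEARNING UNDER MODEL SHIFT: TWO ALGORITHMS

**Notation:** We observe $m$ i.i.d. source points $z_i=(x_i^s,y_i^s)$, distributed as $Z=(X,Y^s)$. Independently, we observe $n$ i.i.d. target points $(x_j^t,y_j^t)$, distributed as $(X,Y^t)$. As in Wang & Schneider (2015), the inputs have the same law $P$ in both domains and the labels are bounded. We take $|Y^s|\le1$ and $|Y^t|\le M$ with $M\ge1$. The regression functions are $f^s$ and $f^t$, and **nothing more is assumed about $f^s$**.

The target risk is $R(h)=\mathbb E(h(X)-Y^t)^2$, and $\|\cdot\|_2$ is the $L_2(P)$ norm. A *transformation* is a real function $T(z)$. Its mismatch is

$$\epsilon(T)=\big\|\mathbb E[T(Z)\mid X]-f^t\big\|_2 .$$

For $T(x,y)=w(x)y+b(x)$, this equals $\|wf^s+b-f^t\|_2$.

All functions are measurable and all Hilbert spaces are separable. For a positive operator $A$, write $\|v\|_A^2=\langle v,Av\rangle$. If $A$ has finite trace, let $D(A)=\sum_j\min\{1,\lambda_j(A)\}$, a sum over its eigenvalues. Let $k$ be a kernel with $k(x,x)\le1$, RKHS $\mathcal H$, norm $\|\cdot\|_k$, feature map $\phi$, and covariance $\Sigma=\mathbb E\,\phi(X)\otimes\phi(X)$. Its effective dimension $d_k(\lambda)=D(\Sigma/\lambda)$ satisfies

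$$\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le d_k(\lambda)\le1/\lambda .$$

**(1) Whitened Conditional Distribution Matching (W-CDM).**

Transformations are taken from the RKHS $\mathcal G$ of a kernel $g(z,z')$. Fix $\lambda>0$ and $\delta\in(0,1)$, and put $\tau=\ln(14/\delta)$. Define

$$\hat\Sigma=\frac1m\sum_i\phi(x_i^s)\otimes\phi(x_i^s),\qquad \hat S=\hat\Sigma+\lambda I,\qquad BT=\frac1m\sum_iT(z_i)\phi(x_i^s).$$

Kernel ridge regression (KRR) on the labels $T(z_i)$ returns $h_T=\hat S^{-1}BT$. Next let

$$W=I+B^*\hat S^{-1}B,\qquad \zeta(x)=W^{-1/2}B^*\hat S^{-1}\phi(x),\qquad \chi(x)=\mathbf 1\{\|\zeta(x)\|_g^2\le n/\tau\}.$$

The indicator $\chi$ removes target points of very high leverage. We match the transformed source to the target embedding $\hat u=\frac1n\sum_j\chi(x_j^t)y_j^t\phi(x_j^t)$:

$$\hat T=\arg\min_{T\in\mathcal G}\ \|BT-\hat u\|_{\hat S^{-1}}^2+\|T\|_g^2\;=\;W^{-1}B^*\hat S^{-1}\hat u .$$

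The output is $\hat h=h_{\hat T}$, which is KRR on the labels $y_i^{new}=\hat T(z_i)$. Every step is finite-dimensional linear algebra on Gram matrices. The main difference from the CDM algorithm of Wang et al. (2014) is the norm used for matching. We define the training error as

$$\hat R=\frac1m\sum_i(\hat h(x_i^s)-y_i^{new})^2+\Big[\frac1n\sum_j(y_j^t)^2-\frac1m\sum_i(y_i^{new})^2\Big].$$

The bracket is needed because the two domains may have different noise levels.

**(2) Two-stage Transfer for an Arbitrary Class.**

Let $\mathcal F$ be any class of functions bounded by $M$. Let $\mathcal A$ be any learner with *rate* $\rho(N)\ge0$. This means that for every law of $(X,V)$ with $X\sim P$ and $|V|\le3M$, the expected squared loss of $\mathcal A$ after $N$ examples exceeds the infimum over $\mathcal F$ by at most $\rho(N)$. Its output need not lie in $\mathcal F$.

Let $T_j(x,y)=w_j(x)y+b_j(x)$ be a countable family with $|w_j|+|b_j|\le M$, and let $\pi_j>0$ sum to one.

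We use a subroutine **Merge**. It takes a compact interval $I$, location-scale maps $T_j$, functions $h_j$, and $N$ examples $(x_i,y_i)$ with $y_i\in I$. Starting from $v_{1j}=\pi_j$, it computes for $i=1,\dots,N$

$$p_i(x)=\arg\min_{y\in I}\sum_jv_{ij}\big(h_j(x)-T_j(x,y)\big)^2,$$

$$e_{ij}=h_j(x_i)-T_j(x_i,p_i(x_i)),\qquad r_{ij}=w_j(x_i)\big(y_i-p_i(x_i)\big),$$

$$v_{i+1,j}=v_{ij}\exp\Big(\frac{2e_{ij}r_{ij}-e_{ij}^2/2}{50M^2}\Big).$$

If the objective is constant in $y$, then $p_i(x)$ is the midpoint of $I$. Merge returns $\frac1N\sum_ip_i$.

Split the source sample into three parts of size $N=\lfloor m/3\rfloor$. Clipping below is to $[-M,M]$.

1. For each $j$, run $\mathcal A$ on the first part with labels $T_j(z_i)$. Clip the result to get $q_j$.
2. Run $\mathcal A$ on the second part with labels $2T_j(z_i)-q_j(x_i^s)$. Average the result with $q_j$ and clip to get $q_j'$. Set $h_j=(q_j+q_j')/2$.
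3. Run Merge on the third part with $I=[-1,1]$ and the pairs $(T_j,h_j)$. Call the result $p$, and discard the source data.
4. Run Merge on the target sample with $I=[-M,M]$, every map equal to $y\mapsto y$, and the functions $w_jp+b_j$. Output the result $\hat h$.

Each iterate in step 4 is a weighted average of the functions $w_jp+b_j$. Thus $\hat h=\hat wp+\hat b$, where $(\hat w,\hat b)$ is a mixture of the candidates.

## 4 ANALYSIS OF WHITENED MATCHING

### 4.1 RISK ESTIMATES FOR W-CDM

We rely on two concentration inequalities.

**Theorem 1.** *(i) (Smale & Zhou (2007), Lemma 2.) Let $\xi_1,\dots,\xi_N$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le L$ and $\mathbb E\|\xi_i\|^2\le v$. With probability at least $1-2e^{-\tau}$,*
$$\Big\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2L\tau}N+\sqrt{\frac{2v\tau}N}.$$

*(ii) (Hsu et al. (2012), matrix Bernstein bound.) Let $A_1,\dots,A_N$ be i.i.d., centered and self-adjoint, with $\|A_i\|\le L$, $\|\mathbb EA_i^2\|\le v$ and $\operatorname{tr}\mathbb EA_i^2\le vK$. For $s\ge2.6$, with probability at least $1-2Ke^{-s/2}$,*
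$$\Big\|\frac1N\sum_iA_i\Big\|\le\sqrt{\frac{2vs}N}+\frac{Ls}{3N}.$$

Part (ii) does not involve the dimension, so it extends to Hilbert–Schmidt operators by compression to increasing finite-dimensional subspaces.

Let $R_\lambda(h)=R(h)+\lambda\|h\|_k^2$, with minimizer $h_\lambda$ in $\mathcal H$. Let $G$ be the Gram matrix of $g$ on the source sample, and put $\hat d=D(G/m)$.

**Theorem 2.** *Let $\lambda\ge80(\tau+\ln m)/m$. Fix any $h\in\mathcal H$ and $T\in\mathcal G$ with $|h(X)|\le M$ and $|T(Z)|\le M$ almost surely. Put*
$$\Delta=8\epsilon(T)^2+3\|T\|_g^2+48M^2\tau\Big(\frac{1+d_k(\lambda)}m+\frac{1+\hat d}n\Big).$$
*With probability at least $1-\delta$, W-CDM satisfies both*
$$R_\lambda(\hat h)\le R_\lambda(h)+\Delta\tag{2}$$
*and, for a universal constant $C$,*
$$|\hat R-R(\hat h)|\le C\Big(M^2\sqrt{\frac{\tau}{\min(m,n)}}+\Delta+R_\lambda(h)-R_\lambda(h_\lambda)\Big).\tag{3}$$

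*Proof.* Write $S=\Sigma+\lambda I$ and $u=\mathbb E\,Y^t\phi(X)$. Then $h_\lambda=S^{-1}u$, and
$$R_\lambda(f)-R_\lambda(h_\lambda)=\|f-h_\lambda\|_S^2\quad\text{for all }f\in\mathcal H.$$
Put $\Delta_s=M^2\tau(1+d_k(\lambda))/m$ and $\Delta_t=M^2\tau(1+\hat d)/n$. For $U\in\mathcal G$ define
$$J(U)=\|BU-u\|_{\hat S^{-1}}^2+\|U\|_g^2 .$$

*Step 1: the source sample.* Let $A_i=S^{-1/2}(\phi(x_i^s)\otimes\phi(x_i^s)-\Sigma)S^{-1/2}$. Then $\|A_i\|\le1/\lambda$ and $\mathbb EA_i^2\preceq\lambda^{-1}S^{-1}\Sigma$. Apply Theorem 1(ii) with $L=v=1/\lambda$, $K=m$ and $s=2(\tau+\ln m)$. Since $\sqrt{1/20}+1/120<1/4$, with probability at least $1-2e^{-\tau}$,

$$\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|\le\tfrac14,\qquad\text{and hence}\qquad S\preceq\tfrac43\hat S.\tag{4}$$

The vectors $h(X)S^{-1/2}\phi(X)$ and $T(Z)S^{-1/2}\phi(X)$ have norm at most $M/\sqrt\lambda$ and second moment at most $M^2d_k(\lambda)$. By Theorem 1(i), with probability at least $1-4e^{-\tau}$,

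$$\|(\hat\Sigma-\Sigma)h\|_{S^{-1}}^2\le4\Delta_s,\qquad\|BT-\mathbb E\,T(Z)\phi(X)\|_{S^{-1}}^2\le4\Delta_s.\tag{5}$$

Also,
$$\|\mathbb E\,T(Z)\phi(X)-u\|_{S^{-1}}=\sup_{\|f\|_S\le1}\mathbb E\big[(T(Z)-f^t(X))f(X)\big]\le\epsilon(T).$$
Together these give

$$J(T)\le\tfrac83\epsilon(T)^2+\tfrac{32}3\Delta_s+\|T\|_g^2.\tag{6}$$

From now on we condition on a source sample satisfying Eqs. 4 and 5.

*Step 2: the target sample.* For $U\in\mathcal G$ we have $\|h_U\|_{\hat S}^2=\frac1m\sum_ih_U(x_i^s)U(z_i)$. By Cauchy–Schwarz,

$$\langle U,(W-I)U\rangle=\|h_U\|_{\hat S}^2\le\frac1m\sum_iU(z_i)^2.\tag{7}$$

The quadratic form on the right has the same nonzero eigenvalues as $G/m$. Therefore $\operatorname{tr}(I-W^{-1})\le\hat d$, however large $\mathcal H$ is. By Eq. 4,

$$\mathbb E\,\zeta(X)\otimes\zeta(X)=W^{-1/2}B^*\hat S^{-1}\Sigma\hat S^{-1}BW^{-1/2}\preceq\tfrac43(I-W^{-1}).$$

This operator has norm at most $4/3$ and trace at most $4\hat d/3$. By Markov's inequality, $\omega:=P(\chi=0)\le4\hat d\tau/(3n)$.

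The minimizer of $J$ is $\bar T=W^{-1}B^*\hat S^{-1}u$. Define
$$\xi=W^{1/2}(\hat T-\bar T)=\frac1n\sum_j\chi(x_j^t)y_j^t\zeta(x_j^t)-\mathbb E\,Y^t\zeta(X).$$
Testing against unit vectors gives
$$\|\mathbb E\xi\|_g^2=\|\mathbb E(1-\chi)Y^t\zeta\|_g^2\le\tfrac43M^2\omega.$$
Apply Theorem 1(i) with $L=M\sqrt{n/\tau}$ and $v=4M^2\hat d/3$. With probability at least $1-2e^{-\tau}$,

$$\|\xi\|_g^2\le2\Big(8+\tfrac{16}3\hat d+\tfrac{16}9\hat d\Big)\frac{M^2\tau}n\le16\Delta_t .$$

Since $J(U)=J(\bar T)+\|U-\bar T\|_W^2$ for all $U$, we obtain

$$J(\hat T)=J(\bar T)+\|\xi\|_g^2\le J(T)+16\Delta_t.\tag{8}$$

*Step 3: the excess risk.* For any $U\in\mathcal G$,
$$h_U-h_\lambda=\hat S^{-1}\big[(BU-u)-(\hat\Sigma-\Sigma)h-(\hat\Sigma-\Sigma)(h_\lambda-h)\big].$$
Eq. 4 implies $\|\hat S^{-1}f\|_S\le\sqrt{4/3}\,\|f\|_{\hat S^{-1}}\le\frac43\|f\|_{S^{-1}}$. Hence, by Eqs. 4 and 5,
$$\|h_U-h_\lambda\|_S\le\sqrt{4J(U)/3}+\tfrac83\sqrt{\Delta_s}+\tfrac13\|h-h_\lambda\|_S .$$
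Using $(a+b+c/3)^2\le\frac94(a^2+b^2)+c^2$, we get

$$\|h_U-h_\lambda\|_S^2\le3J(U)+16\Delta_s+\|h-h_\lambda\|_S^2.\tag{9}$$

By Eqs. 6 and 8, $3J(U)+16\Delta_s\le\Delta$ for both $U=\hat T$ and $U=T$. The first choice proves Eq. 2.

*Step 4: the generalization gap.* Put $\Gamma=\Delta+\|h-h_\lambda\|_S^2$. Each of $J(T)$, $J(\hat T)$, $\|\xi\|_g^2$ and $M^2\omega$ is at most $\Gamma$. By Eq. 9, $\|\hat h-h\|_S$ and $\|h_T-h\|_S$ are at most $2\sqrt\Gamma$. Expanding the squares,

$$\hat R-R(\hat h)=\Big[\frac1n\sum_j(y_j^t)^2-\mathbb E(Y^t)^2\Big]+\langle\hat h,(\hat\Sigma-\Sigma)\hat h\rangle-2\langle\hat h,B\hat T-u\rangle .$$

By Hoeffding's inequality, the bracket and $\langle h,(\hat\Sigma-\Sigma)h\rangle$ are both at most $M^2\sqrt{\tau/\min(m,n)}$ in absolute value, outside an event of unconditional probability $4e^{-\tau}$. By Eqs. 4 and 5, replacing $h$ with $\hat h$ changes the second quantity by $O(\Gamma)$.

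For the last term, the definitions of $W$ and $\bar T$ give
$$\langle\hat h,B\hat T-u\rangle=\langle\hat T,(W-I)\hat T-W\bar T\rangle=\langle W^{1/2}T,\xi\rangle+\langle W^{1/2}(\hat T-T),\xi\rangle-\|\hat T\|_g^2 .$$
The final two terms are $O(\Gamma)$, because $\|\hat T-T\|_W\le\|\xi\|_g+\sqrt{J(T)}$ and $\|\hat T\|_g^2\le J(\hat T)$.

Since $h_T(x)=\langle W^{1/2}T,\zeta(x)\rangle$, the remaining term is
$$\langle W^{1/2}T,\xi\rangle=\frac1n\sum_j\chi(x_j^t)y_j^th_T(x_j^t)-\mathbb E\,Y^th_T(X).$$
Its mean has absolute value at most $M^2\omega+M\sqrt\omega\,\|h_T-h\|_S\le3\Gamma$. The summands are bounded by $M\|T\|_W\sqrt{n/\tau}$ and have second moment at most $\frac43M^2\|T\|_W^2$. Eq. 7 gives $\|T\|_W\le M+\|T\|_g$. By Theorem 1(i), with probability at least $1-2e^{-\tau}$, the deviation from the mean is at most
$$4M\|T\|_W\sqrt{\tau/n}\le4M^2\sqrt{\tau/n}+4\Gamma .$$
This proves Eq. 3. The failure probabilities sum to $14e^{-\tau}=\delta$. □

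### 4.2 RATES FOR SMOOTH LOCATION-SCALE TRANSFORMATIONS

Let $k_R$ be a second input kernel with $k_R(x,x)\le1$, feature map $\phi_R$ and covariance $\Sigma_R$. Choose
$$g(z,z')=n\,yy'+\lambda_R^{-1}(yy'+1)\,k_R(x,x').$$

**Corollary 1.** *In Theorem 2, let $T(x,y)=w(x)y+b(x)$ with $\|w-1\|_{k_R}^2+\|b\|_{k_R}^2\le r^2$, and let $\lambda_R\ge\tau/m$. With probability at least $1-2\delta$, Eqs. 2 and 3 hold and, for a universal constant $C$,*

$$\Delta\le C\Big(\epsilon(T)^2+\lambda_Rr^2+M^2\tau\,\frac{1+d_{k_R}(\lambda_R)}n+M^2\tau\,\frac{1+d_k(\lambda)}m\Big).\tag{10}$$

*Proof.* The decomposition $T=y+(w-1)y+b$ gives $\|T\|_g^2\le1/n+\lambda_Rr^2$. It remains to bound $\hat d$.

We have $D(A)=\min_\Pi\{\operatorname{rank}\Pi+\operatorname{tr}(I-\Pi)A\}$, where $\Pi$ ranges over orthogonal projections. Projecting onto the sum of two ranges shows that $D$ is subadditive.

The matrix $G$ is a matrix of rank at most one plus $\lambda_R^{-1}(K_R+YK_RY)$, where $K_R$ is the Gram matrix of $k_R$ and $Y=\operatorname{diag}(y_i^s)$ is a contraction. Hence $\hat d\le1+2D(K_R/(m\lambda_R))$. The matrix $K_R/m$ has the same nonzero eigenvalues as the empirical covariance of $\phi_R$. Taking $\Pi$ optimal for $\Sigma_R/\lambda_R$ gives

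$$D\Big(\frac{K_R}{m\lambda_R}\Big)\le\operatorname{rank}\Pi+\frac1{m\lambda_R}\sum_i\|(I-\Pi)\phi_R(x_i^s)\|^2.\tag{11}$$

The summands lie in $[0,1]$, where $e^a\le1+2a$. By Chernoff's bound, their sum is at most twice its mean plus $\tau$, with probability at least $1-e^{-\tau}$. The right side of Eq. 11 is then at most $2d_{k_R}(\lambda_R)+1$. □

#### 4.2.1 Relation to Earlier Model Shift Bounds

Wang & Schneider (2015) assume that hypotheses are bounded by $M$. Under that assumption we may take $h=h_\lambda$. Let $m\ge n$, hold $M,r,\delta$ fixed, and bound the effective dimensions by $1/\lambda$ and $1/\lambda_R$. The generalization gap and the regularized excess risk are then both

$$O\big(\epsilon(T)^2+\lambda_R+(n\lambda_R)^{-1}+(m\lambda)^{-1}\big).$$

The terms in $\lambda_R$ are the squares of those in Eq. 1, so the best order in $n$ improves from $n^{-1/4}$ to $n^{-1/2}$. Their $\epsilon$ is an assumed bound on an empirical residual. Ours is a population mismatch, which vanishes whenever the model holds. The result concerns W-CDM and $\hat R$, and we make no claim about the unmodified algorithm.

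Now suppose that $\epsilon(T)=0$, $d_k(\lambda)=O(\lambda^{-\nu})$ and $d_{k_R}(\lambda)=O(\lambda^{-\nu_R})$, with $\nu,\nu_R\in(0,1]$. Take $\lambda=(\tau/m)^{1/(1+\nu)}$ and $\lambda_R=(\tau/n)^{1/(1+\nu_R)}$. For $m\ge n\ge\tau$, with $m$ large enough to meet the condition on $\lambda$, Eqs. 2 and 10 give

$$R(\hat h)\le R(h)+O\big((1+\|h\|_k^2)(\tau/m)^{1/(1+\nu)}+(\tau/n)^{1/(1+\nu_R)}\big).\tag{12}$$

For Sobolev kernels of orders $\alpha,\beta>d/2$ on $[0,1]^d$ and a bounded input density, $\nu=d/(2\alpha)$ and $\nu_R=d/(2\beta)$. The rate is then $m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}$.

The special case $w=1$, $f^s\in\mathcal H$, $h=f^t$ recovers the rate of Lin & Reimherr (2024), for bounded labels and known smoothness. Eq. 12 also allows an unknown scale that vanishes or changes sign, and it allows both regression functions to be nowhere continuous.

#### 4.2.2 Comparison with No-transfer Learning

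In the Sobolev setting with uniform inputs, reaching excess risk $\eta$ without a source takes order $\eta^{-1-d/(2\alpha)}$ target labels in the worst case. With enough source data, W-CDM needs only order $\eta^{-1-d/(2\beta)}$. So the saving is polynomial whenever $\beta>\alpha$, regardless of the regularity of the source.

## 5 ANALYSIS OF THE TWO-STAGE METHOD

We now drop the kernel structure, and we no longer use the source sample at transfer time.

### 5.1 RISK ESTIMATES FOR TWO-STAGE TRANSFER

**Theorem 3.** *Let $N=\lfloor m/3\rfloor\ge1$. For every source and target, the two-stage method satisfies*

$$\mathbb ER(\hat h)-\inf_{h\in\mathcal F}R(h)\le\rho(N)+\inf_j\Big\{11\,\|w_jf^s+b_j-f^t\|_2^2+50M^2\Big(\frac1N+\frac1n\Big)\ln\frac1{\pi_j}\Big\}.$$

Write $L_j(f)=\mathbb E(f(X)-T_j(Z))^2$. The proof follows the order of the algorithm.

(1) First, two calls to an arbitrary learner produce a quadratic margin.

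**Lemma 1.** *For every $j$ and every $h\in\mathcal F$,*
$$\mathbb E\big[L_j(h_j)+\tfrac19\|h_j-h\|_2^2\big]\le L_j(h)+\rho(N).$$

*Proof.* Abbreviate $L=L_j$, $q=q_j$, $q'=q_j'$ and $\rho=\rho(N)$. Clipping cannot increase $L$, so $\mathbb EL(q)\le L(h)+\rho$. We use the identity
$$L\Big(\frac{f+f'}2\Big)=\tfrac12L(f)+\tfrac12L(f')-\tfrac14\|f-f'\|_2^2 .$$

Given $q$, the labels in step 2 of the algorithm are bounded by $3M$. The loss of a function $f$ on those labels is $4L((q+f)/2)$. Hence
$$\mathbb E[L(q')\mid q]\le L\Big(\frac{q+h}2\Big)+\frac\rho4=\tfrac12L(q)+\tfrac12L(h)-\tfrac14\|q-h\|_2^2+\frac\rho4 .$$

The identity also gives $L(h_j)=\frac12L(q)+\frac12L(q')-\|h_j-q\|_2^2$. Combining these facts,
$$\mathbb E\big[L(h_j)+\tfrac18\|q-h\|_2^2+\|h_j-q\|_2^2\big]\le L(h)+\tfrac78\rho .$$
The claim follows from $\frac19\|a+b\|^2\le\frac18\|a\|^2+\|b\|^2$. □

(2) Second, Merge encodes all the functions $h_j$ in a single function and retains a margin.

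**Lemma 2.** *Run Merge on $N$ i.i.d. copies of $(X,Y)$ with $Y\in I$. Suppose the $h_j$ are fixed, $|h_j|\le M$, and $|T_j(x,y)|\le M$ for $y\in I$. Let $p$ be the output, $F_j=w_jp+b_j$, and $L_j(f)=\mathbb E(f(X)-T_j(X,Y))^2$. Then for every $j$,*
$$\mathbb E\big[L_j(F_j)+\tfrac12\|F_j-h_j\|_2^2\big]\le L_j(h_j)+\frac{50M^2}N\ln\frac1{\pi_j}.$$

*Proof.* Put $\eta=1/(50M^2)$ and $c_{ij}=2e_{ij}r_{ij}-e_{ij}^2/2$. Both $|e_{ij}|$ and $|r_{ij}|$ are at most $2M$. So $|c_{ij}|\le5M|e_{ij}|$ and $\eta|c_{ij}|\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$,
$$e^{\eta c_{ij}}\le1+2\eta e_{ij}r_{ij}-\tfrac\eta2e_{ij}^2+25\eta^2M^2e_{ij}^2=1+2\eta e_{ij}r_{ij}.$$

The first-order condition for $p_i(x_i)$, in the feasible direction $y_i-p_i(x_i)$, is $\sum_jv_{ij}e_{ij}r_{ij}\le0$. Thus the total weight never increases. It follows that $v_{N+1,j}\le1$, that is,
$$\sum_ic_{ij}\le\eta^{-1}\ln(1/\pi_j).$$

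Now $c_{ij}=r_{ij}^2-(e_{ij}-r_{ij})^2+e_{ij}^2/2$. Its expectation given the earlier examples is therefore
$$L_j(w_jp_i+b_j)-L_j(h_j)+\tfrac12\|w_jp_i+b_j-h_j\|_2^2 .$$
This is convex in $p_i$. Averaging over $i$ and applying Jensen's inequality proves the lemma. □

(3) Finally, the margin absorbs the mismatch between the domains.

*Proof of Theorem 3.* Fix $j$ and $h\in\mathcal F$. Apply Lemma 2 to step 3 of the algorithm, conditionally on the first two parts of the sample, and add Lemma 1. Since $\frac1{11}\|a+b\|^2\le\frac12\|a\|^2+\frac19\|b\|^2$,
$$\mathbb E\big[L_j(F_j)-L_j(h)+\tfrac1{11}\|F_j-h\|_2^2\big]\le\rho(N)+\frac{50M^2}N\ln\frac1{\pi_j}.$$

Expanding the two risks gives
$$\begin{aligned}R(F_j)-R(h)&=L_j(F_j)-L_j(h)+2\langle F_j-h,\;w_jf^s+b_j-f^t\rangle_{L_2(P)}\\&\le L_j(F_j)-L_j(h)+\tfrac1{11}\|F_j-h\|_2^2+11\,\epsilon(T_j)^2 .\end{aligned}$$

Apply Lemma 2 to step 4, conditionally on the source sample. This gives $\mathbb ER(\hat h)\le\mathbb ER(F_j)+50M^2\ln(1/\pi_j)/n$. Combine the three inequalities and take the infimum over $j$ and $h$. □

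**Corollary 2.** *Let $f^t=wf^s+b$, where $(w,b)$ lies in a class of pairs with $|w|+|b|\le M$. Suppose this class contains an $\varepsilon$-net of size $\mathcal N(\varepsilon)$ for the distance $\|w-w'\|_\infty+\|b-b'\|_\infty$. If $m\ge\max(n,3)$, the uniform prior on the net gives*

$$\mathbb ER(\hat h)-\inf_{\mathcal F}R\le\rho(\lfloor m/3\rfloor)+11\varepsilon^2+\frac{300M^2\ln\mathcal N(\varepsilon)}n .$$

*Proof.* Some point of the net has mismatch at most $\varepsilon$, because $|f^s|\le1$. Also $\lfloor m/3\rfloor\ge n/5$. □

For $\beta$-Hölder balls on $[0,1]^d$, $\ln\mathcal N(\varepsilon)=O(\varepsilon^{-d/\beta})$ (Kolmogorov & Tikhomirov (1959)). Taking $\varepsilon=n^{-\beta/(2\beta+d)}$ gives excess risk at most

$$\rho(\lfloor m/3\rfloor)+O\big(n^{-2\beta/(2\beta+d)}\big)\tag{13}$$

for every $\beta>0$, every input law and every class $\mathcal F$. Without the margins, the mismatch would enter linearly and the same argument would give only $n^{-\beta/(\beta+d)}$. The method enumerates a net, so unlike W-CDM it is not in general efficient.

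#### 5.1.1 Comparison with the Usual First Stage

The function $p$ cannot be replaced by a least-squares fit to the source within $\mathcal F$. Let $X=(i,a)$ be uniform on $\{1,\dots,K\}\times\{\pm1\}$, and let $\mathcal F$ consist of the $[-1,1]$-valued functions of $i$. Draw independent random signs $\sigma_1,\dots,\sigma_K$ and set $Y^t=\sigma_i$, $Y^s=a\sigma_i$. The model holds with $w(i,a)=a$ and $b=0$.

A least-squares or ridge fit over functions of $i$ sees only the pairs $(i,Y^s)$, which are independent of $\sigma$. Any predictor built from this fit and the target sample therefore has average excess risk at least $(1-1/K)^n$, for every $m$.

In contrast, run our method with cellwise means as $\mathcal A$ and the four sign functions of $a$ as candidate scales. Theorem 3 then gives excess risk $O(K/m+1/n)$.

## 6 TRANSFER FROM MULTIPLE SOURCES

The proof of Theorem 2 uses nothing about $z$ except that it contains $x$. So we may pool $Q$ sources. Let $z=(x,a,y)$, where the source index $a$ is uniform on $\{1,\dots,Q\}$ and independent of $x$. Now $m$ is the total number of source labels. Write $f^{(a)}$ for the regression function of source $a$, and use
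$$g(z,z')=\lambda_R^{-1}\big(Q\,\mathbf 1\{a=a'\}\,yy'+1\big)k_R(x,x').$$

**Corollary 3.** *Suppose that $f^t=\frac1Q\sum_aw_af^{(a)}+b$, with $|w_a|+|b|\le M$ and $\frac1Q\sum_a\|w_a\|_{k_R}^2+\|b\|_{k_R}^2\le r^2$. Let $h$, $\lambda$ and $\lambda_R$ be as in Corollary 1. With probability at least $1-2\delta$,*

$$R_\lambda(\hat h)\le R_\lambda(h)+C\Big(\lambda_Rr^2+M^2\tau\,\frac{Q(1+d_{k_R}(\lambda_R))}n+M^2\tau\,\frac{1+d_k(\lambda)}m\Big).$$

*Proof.* The transformation $T(z)=w_a(x)y+b(x)$ has $\epsilon(T)=0$ and $\|T\|_g^2\le\lambda_Rr^2$. The matrix $G$ is $K_R/\lambda_R$ plus one block per source. With $\Pi$ as in Eq. 11, the block of source $a$ contributes to $\hat d$ at most
$$\operatorname{rank}\Pi+\frac Q{m\lambda_R}\sum_{i:\,a_i=a}\|(I-\Pi)\phi_R(x_i^s)\|^2 .$$
By subadditivity, $\hat d$ is at most $Q+1$ times the right side of Eq. 11. Bound that expression as before and apply Eq. 2. □

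Under the spectral conditions of Eq. 12, and for $Q\tau\le n\le m$, the rate is $(\tau/m)^{1/(1+\nu)}+(Q\tau/n)^{1/(1+\nu_R)}$. No individual source has to be learnable or to resemble the target.

## 7 LOWER BOUNDS

In this section $P$ is uniform on $[0,1]^d$. Let $\mathcal C^s$ be the unit $s$-Hölder ball, with the norm chosen so that $1\in\mathcal C^s$ and every member is bounded by 1. We need the classical hypercube bound (see Tsybakov (2009)) for binary labels.

**Lemma 3.** *Let $s,\gamma>0$ and $|v|+\gamma<1$. For every $N\ge1$ there is a finite family $\{h_\sigma\}\subset v+\gamma\mathcal C^s$ with the following property. Given $N$ examples with labels $\pm1$ and regression function $h_\sigma$, every estimator has $\mathbb E\|\hat h-h_\sigma\|_2^2\ge cN^{-2s/(2s+d)}$ on average over $\sigma$. The constant $c>0$ does not depend on $N$.*

*Proof.* Take a smooth nonzero function $\varphi$ supported inside the open unit cube, and let $K=\lceil N^{1/(2s+d)}\rceil$. For signs $\sigma_l$ indexed by $l\in\{0,\dots,K-1\}^d$, put
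$$h_\sigma(x)=v+c_0K^{-s}\sum_l\sigma_l\varphi(Kx-l).$$
For small $c_0$ these functions lie in $v+\gamma\mathcal C^s$, so they are bounded away from $\pm1$. If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of the samples is $O(Nc_0^2K^{-2s-d})$. For small $c_0$ it is at most $1/2$.

By Pinsker's inequality, any guess of $\sigma_l$ is wrong with probability at least $1/4$. Guess the sign that best fits $\hat h$ on cell $l$. A wrong guess implies squared error at least $c_0^2K^{-2s-d}\|\varphi\|_2^2$ on that cell. Summing over the $K^d$ cells proves the lemma. □

### 7.1 OPTIMALITY OF THE RATES

Let $\rho_B^*(N)$ be the minimax expected excess risk for $\mathcal F$ from $N$ ordinary examples with labels in $[-B,B]$. Let $\mathcal M(m,n)$ be the minimax expected excess risk for $\mathcal F$ over all pairs of domains with $|Y^s|\le1$, $|Y^t|\le2$ and $f^t=wf^s+b$ for some $w,b\in\mathcal C^\beta$.

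**Theorem 4.** *Let $\mathcal F$ be any class bounded by 2 that contains a positive multiple of $\mathcal C^\beta$. There are constants $c,C>0$ such that, for $m\ge n\ge3$,*

$$\max\big\{\rho_1^*(m+n),\ c\,n^{-2\beta/(2\beta+d)}\big\}\le\mathcal M(m,n)\le\rho_6^*(\lfloor m/3\rfloor)+C\,n^{-2\beta/(2\beta+d)}.$$

*In particular, if $\mathcal F=\mathcal C^\alpha$ with $d/2<\alpha\le\beta$, then*
$$\mathcal M(m,n)\asymp m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}.$$

*Proof.* The upper bound is Eq. 13 with $M=2$. Identical domains satisfy the model with $w=1$ and $b=0$, which gives the first lower bound. For the second, take $Y^s=0$ and $b=h_\sigma$ from Lemma 3, with $s=\beta$, $v=0$ and $\gamma$ small enough that $h_\sigma\in\mathcal F$. The source is then uninformative, and the excess risk is $\|\hat h-h_\sigma\|_2^2$.

For $\mathcal F=\mathcal C^\alpha$, Lemma 3 gives $\rho_1^*(N)\ge cN^{-2\alpha/(2\alpha+d)}$. Rakhlin et al. (2017) prove that, with bounded labels, a bounded class whose empirical $L_2$ entropy is uniformly $O(\varepsilon^{-\kappa})$ for some $\kappa<2$ has minimax excess risk $O(N^{-2/(2+\kappa)})$. Taking $\kappa=d/\alpha$ gives the matching bound on $\rho_6^*$. □

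For a general class, the two sides of Theorem 4 agree up to constant factors in the risk, the sample size and the label range.

### 7.2 NON-AFFINE LINKS

One might hope for the same result when $f^t$ is some other function of $f^s$. It fails even if that function is known.

**Theorem 5.** *Let $\mathcal F=\mathcal C^\alpha$ with $\alpha>d/2$, and let $\Lambda:[-1,1]\to[-1,1]$ be known. Consider all pairs of domains with labels in $[-1,1]$ and $f^t=\Lambda\circ f^s$. If $\Lambda$ is affine, the minimax expected excess risk is $O(m^{-2\alpha/(2\alpha+d)})$. Otherwise it is of exact order $n^{-2\alpha/(2\alpha+d)}$, uniformly in $m$.*

*Proof.* The upper bounds follow from the result of Rakhlin et al. (2017) just quoted. We apply it to the labels $\Lambda(y_i^s)$ in the affine case and to the target sample otherwise.

Suppose that $\Lambda$ is not affine. Then for some $a\in(-1,1)$ the numbers
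$$v_0=\Lambda(a),\qquad v_1=\tfrac{1+a}2\Lambda(1)+\tfrac{1-a}2\Lambda(-1)$$
differ. Mix the point mass at $a$ with the law on $\{\pm1\}$ of mean $a$. For each $\theta$ between $v_0$ and $v_1$, this gives a law $\mu_\theta$ with mean $a$ and $\int\Lambda\,d\mu_\theta=\theta$.

Take the family of Lemma 3 with $s=\alpha$, $N=n$, $v=(v_0+v_1)/2$ and $\gamma=|v_0-v_1|/4$. It lies in $\mathcal F$. Draw $\sigma$ uniformly and divide the cube into $K^d$ equal cells. On the cell with center $x_0$, let $f^s$ be a constant drawn from $\mu_{h_\sigma(x_0)}$, independently across cells. Use labels $\pm1$ in both domains, with $f^t=\Lambda\circ f^s$.

Fix an estimator, which we may clip to $[-1,1]$. Its worst-case excess risk is at least
$$\mathbb E\big[(\hat h(X)-Y^t)^2-(h_\sigma(X)-Y^t)^2\big],\tag{14}$$
where $(X,Y^t)$ is a test point and the expectation includes $\sigma$ and $f^s$.

The $m+n+1$ inputs fall in distinct cells with probability at least $1-(m+n+1)^2K^{-d}$. Given $\sigma$ and such inputs, the labels are independent. Each source label has mean $a$, and each target label has mean equal to $h_\sigma$ at the center of its cell.

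Let $K\to\infty$ with $m$ and $n$ fixed. The joint law of $\sigma$, the samples and the test point converges in total variation to the law with $f^s\equiv a$ and $f^t=h_\sigma$. The integrand in Eq. 14 is bounded, so Eq. 14 converges to $\mathbb E\|\hat h-h_\sigma\|_2^2$ under this limit law. There the source sample is independent of $\sigma$ and of the target sample. Lemma 3 therefore bounds the limit below by $cn^{-2\alpha/(2\alpha+d)}$. □

**Remark.** Theorem 5 concerns nonlinear functions of the source *regression function*. Nonlinear transformations of the source *label* are covered by Theorem 2.

## 8 CONCLUSION

Transfer under a location-scale model shift does not require learning the source. For arbitrary bounded sources, the hypothesis class can be paid for with source labels and the transformation with target labels, at optimal rates. For kernels this is achieved in closed form. For every other class it is achieved through a single source predictor. Among fixed links between the regression functions, only affine ones allow it. Our results assume a common input law and bounded labels, and an efficient version of the general method remains open.
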